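\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\floatname{algorithm}{Method}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OA}{\mathrm{OA}}
\newcommand{\oan}{\mathrm{OA}(N,k,s,t)}
\newcommand{\uu}{\mathbf{u}}

\title{The counting threshold for orthogonal arrays of arbitrary index\\ and its consequences for classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear programming relaxation of an orthogonal array defining integer linear program is feasible for every run size. It therefore does not reveal which indices occur, or how many arrays a classification has to list. We address both questions for a fixed strength $t\ge2$, a fixed prime power $s$, and a large number of factors $k$. We prove that an $\oan$ exists for every multiple $N$ of $s^t$ with $N\ge k^{t-1}(\log k)^K$, where $K$ depends only on $s$ and $t$. The general theorem of Kuperberg, Lovett, and Peled [Geom.\ Funct.\ Anal.\ 27 (2017), 919--972] requires $N\ge k^{ct}$ for an unspecified constant $c$. Throughout our range, we determine the logarithm of the probability that a random array is an orthogonal array to within a power of $\log k$. For polynomially large $N$, it follows that there are $s^{(1-o(1))Nk}$ isomorphism classes when $N\ge k^{t-1+\varepsilon}$, and at most $s^{(1-\Omega(1))Nk}$ when $N\le k^{t-1}$. Hence $t-1$ is the exact exponent at which orthogonal arrays become, on the logarithmic scale, as numerous as unconstrained arrays. The existence result extends to every number of symbols under one extra divisibility condition, which is vacuous when $s$ and $t$ are coprime.
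\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{orthogonal array} $\oan$ is an $N\times k$ array over $s$ symbols in which any $t$ columns contain each $t$-tuple of symbols equally often. The common count $\lambda=N/s^t$ is the \emph{index}. Let $\mu(x)$ be the number of rows equal to $x$. Up to the order of their rows, orthogonal arrays (OAs) are the feasible points of the integer linear program (ILP) with constraints
\begin{equation}\label{ilp}
\begin{array}{ll}
\displaystyle\sum_{x:\ x_T=b}\mu(x)=N/s^t & \text{for each set $T$ of $t$ columns and each $t$-tuple $b$,}\\[3ex]
\mu(x)\in\mathbb{Z},\quad \mu(x)\ge0 & \text{for each $k$-tuple $x$.}
\end{array}
\end{equation}
Two OAs are \emph{isomorphic} if they differ by permutations of rows, of columns, and of the symbols within columns.

Geyer, Bulutoglu, and Ryan~\cite{GBR} computed the symmetry group of the linear programming relaxation of ILP~(\ref{ilp}) and used it to classify OAs by branch-and-bound; see also~\cite{Bul,BR}. Two features of their table motivate this paper. First, feasibility depends erratically on the index. An $\OA(16\lambda,7,2,4)$ exists for $\lambda=4$ and $6$, but not for $\lambda=5$ or $7$. The relaxation cannot detect this, since the constant vector $N/s^k$ always satisfies it. Second, the number of solutions grows abruptly. There are $20$, $99{,}618$, and $1{,}157{,}443$ isomorphism classes of $\OA(16\lambda,8,2,4)$ for $\lambda=9$, $10$, and $11$. This raises two questions. From what run size on does every index occur? From what run size on are OAs so plentiful that removing isomorphic copies makes no difference at leading order?

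Rao's bound forces $N=\Omega(k^{\lfloor t/2\rfloor})$. For a prime power $s$, linear codes give OAs with $O(k^{t-1})$ rows and often fewer, but their run sizes are powers of $s$~\cite{HSS}. Ray-Chaudhuri and Singhi~\cite{RCS} proved that every sufficiently large index occurs, and Rosenberg~\cite{Ros} gave explicit bounds. Kuperberg, Lovett, and Peled~\cite{KLP} obtained a bound that is polynomial in $k$. Their local limit theorem gives existence and an asymptotic count when $s^t\mid N$ and $N\ge(csk/t)^{ct}$, where $c$ is an unspecified absolute constant. Harvey and Sahami~\cite{HS} constructed OAs over any fixed alphabet with $O(k^t)$ rows, for particular run sizes.

More is known for $s=t=2$, the case of partial Hadamard matrices. There, every multiple of $4$ above a constant times $k$ is a feasible run size~\cite{GS}. Asymptotic counts were obtained for $N\ge k^{12+\varepsilon}$ in~\cite{DL} and for $N/k^3\to\infty$ in~\cite{Dav}.

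ILP~(\ref{ilp}) has $\Theta(k^t)$ independent equalities, while an array has $Nk$ entries. So the equalities could be negligible only when $N$ is large compared with $k^{t-1}$. We prove that this is where the transition occurs, even though the array then has far fewer rows than the ILP has equalities. Let $\rho(N,k)$ be the proportion of all $s^{Nk}$ arrays that are $\oan$. For a prime power $s$, our main result (Theorem~\ref{thm:main}) is
\begin{equation}\label{eqn:main}
c\,k^t\log\frac{N}{k^{t-1}}\ \le\ \log\frac1{\rho(N,k)}\ \le\ k^t(\log k)^K\log N
\end{equation}
for \emph{every} multiple $N$ of $s^t$ with $N\ge k^{t-1}(\log k)^K$. In particular, all these OAs exist. Inequality~(\ref{eqn:main}) is less precise than the asymptotic formulas cited above, but it holds down to the true threshold exponent.

In Section~\ref{sec:prelim}, we describe OAs by their $J$-characteristics. In Section~\ref{sec:stack}, we produce many OAs by a repeated pigeonhole argument, provided that a large power of $s$ divides $N$. The next two sections remove this proviso. Section~\ref{sec:one} constructs two small OAs with consecutive indices, and Section~\ref{sec:every} deduces that every large index occurs. In Section~\ref{sec:count}, we prove inequality~(\ref{eqn:main}) and apply it to classification. Section~\ref{sec:conclusion} states what remains open.

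Throughout the paper, $s\ge2$ and $t\ge2$ are fixed and $k$ is sufficiently large in terms of them. The constants $c,c_i,C,K,K_i$ are positive. They and all implied constants depend only on $s$ and $t$. Logarithms are natural.

\section{Orthogonal arrays and their $J$-characteristics}\label{sec:prelim}

In Sections~\ref{sec:prelim}--\ref{sec:one}, $s$ is a prime power and the symbols form the field $\F$ of order $s$. Fix a non-trivial additive character $\psi$ of $\F$, and let $\Omega$ be a finite set of columns. The \emph{weight} of $\xi\in\F^\Omega$ is its number of non-zero entries.

\begin{defn}
For a function $\mu:\F^\Omega\to\mathbb{Q}$ and $\xi\in\F^\Omega$, the \emph{$J$-characteristic} of $\mu$ at $\xi$ is
$$J_\xi(\mu)=\sum_{x\in\F^\Omega}\mu(x)\,\psi(\langle\xi,x\rangle).$$
The \emph{mass} of $\mu$ is $J_0(\mu)$. We write $\mu\equiv\mu'$ if $J_\xi(\mu)=J_\xi(\mu')$ for every $\xi$ of weight at most $t$, including $\xi=0$.
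\end{defn}

The $J$-characteristics of an array are those of its frequency vector. We write $[x]$ for the unit mass at $x$. Given functions on the parts of a partition of $\Omega$, their tensor product is a function on $\F^\Omega$. Its $J$-characteristics are the products of those of the factors. The next lemma is Fourier inversion on each set of $t$ columns; see~\cite{HSS}.

\begin{lem}\label{lem:J}
An array has strength $t$ if and only if $J_\xi=0$ for every $\xi$ whose weight is between $1$ and $t$.
\end{lem}

Stacking OAs, deleting columns, and adding a fixed vector to all rows each preserve the strength. We also need the Varshamov construction~\cite{HSS}.

\begin{lem}\label{lem:GV}
If $s^m>(s|\Omega|)^{t-1}$, then there are vectors $h_a\in\F^m$ for $a\in\Omega$ such that any $t$ or fewer of them are linearly independent. The $s^m$ rows $(\langle y,h_a\rangle)_{a\in\Omega}$ with $y\in\F^m$ form an OA of strength $t$ that contains the zero row.
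\end{lem}
\begin{proof}
Choose the vectors one at a time. Each must avoid the linear combinations of at most $t-1$ earlier ones, and there are at most $(s|\Omega|)^{t-1}$ of these. If $\xi$ has weight between $1$ and $t$, then $\sum_a\xi_ah_a\ne0$, so $J_\xi=0$.
\end{proof}

The following lemma lets us replace certain probability distributions with integer vectors of mass $s^t$.

\begin{lem}\label{lem:round}
Let $\omega$ be the distribution of a random vector in $\F^\Omega$, each entry of which is either a constant or one of $j$ independent uniform symbols. Then $s^t\omega\equiv\omega'$ for an integer-valued $\omega'$ that vanishes outside the support of $\omega$ and satisfies $\sum_x|\omega'(x)|\le3^js^t$.
\end{lem}
\begin{proof}
Let $U$ be the uniform distribution on $\F$. On $\F^j$, we have
$$U^{\otimes j}=\sum_{T\subseteq\{1,\ldots,j\}}\ \bigotimes_{i\in T}(U-[0])\otimes\bigotimes_{i\notin T}[0].$$
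Since $U-[0]$ has mass zero, the terms with $|T|>t$ are $\equiv0$. Discard them and multiply by $s^t$. The result is integer-valued, and its absolute values sum to at most $3^js^t$. Let $\omega'$ be its image under the map $\F^j\to\F^\Omega$ that defines the random vector. Under this map, a character of weight at most $t$ pulls back to a constant times a character of weight at most $t$. Hence $\omega'\equiv s^t\omega$.
\end{proof}

\section{A method for generating many orthogonal arrays}\label{sec:stack}

Let $m$ be the least integer with $s^m>(sk)^{t-1}$. Then $s^m=O(k^{t-1})$ and $m\ge t$. In this section, we prove the following theorem.

\begin{thm}\label{thm:stack}
If $s^m$ divides $N$, then $\rho(N,k)\ge\exp(-Ck^t\log k\log N)$.
\end{thm}

We stack translates of arrays whose $J$-characteristics agree, and repeat this along a tree. The scheme is related to Prouhet's doubling construction for equal sums of powers and to Wagner's generalized birthday algorithm~\cite{Wag}. What makes it efficient here is that a node at depth $j$ has to match only about an $s^{-j}$ fraction of the characteristics.

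Let $\Xi$ be the set of vectors in $\F^k$ with weight between $1$ and $t$, so that $|\Xi|\le(sk)^t$. For $h_1,\ldots,h_k$ as in Lemma~\ref{lem:GV}, let $v_j\in\F^k$ list the $j$th coordinates of $h_1,\ldots,h_k$. Put
$$\Xi_j=\{\xi\in\Xi\ |\ \langle\xi,v_1\rangle=\cdots=\langle\xi,v_j\rangle=0\}.$$
Then $\Xi_0=\Xi$ and $\Xi_m=\emptyset$.

\begin{lem}\label{lem:chain}
The vectors $h_1,\ldots,h_k$ can be chosen so that $\sum_{j=0}^{m-1}s^j|\Xi_j|\le m|\Xi|$.
\end{lem}
\begin{proof}
Apply one uniformly random invertible matrix to all of them. This preserves linear independence. For $\xi\in\Xi$, the vector $\sum_a\xi_ah_a$ becomes uniform on $\F^m\setminus\{0\}$. So $\xi\in\Xi_j$ with probability $(s^{m-j}-1)/(s^m-1)\le s^{-j}$. The expected value of the sum is therefore at most $m|\Xi|$.
\end{proof}

Fix such a choice. Let $\mathcal F_j$ be the set of $(N/s^j)\times k$ arrays with $J_\xi=0$ for all $\xi\in\Xi_j$. Thus $\mathcal F_m$ contains every array of its size, and $\mathcal F_0$ is the set of all $\oan$. Method~\ref{meth:stack} passes from $\mathcal F_{j+1}$ to $\mathcal F_j$.

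\begin{algorithm}[ht]
\caption{Stacking arrays with matching $J$-characteristics}\label{meth:stack}
\begin{algorithmic}[1]
\State {\bf Input} arrays $X_\gamma\in\mathcal F_{j+1}$ for $\gamma\in\F$, with $J_\xi(X_\gamma)=J_\xi(X_0)$ for all $\gamma$ and all $\xi\in\Xi_j$.
\State {\bf Add} $\gamma v_{j+1}$ to every row of $X_\gamma$, for each $\gamma\in\F$;
\State {\bf Output} the array $X$ formed by stacking the results in a fixed order.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:stack}
The output of Method~\ref{meth:stack} lies in $\mathcal F_j$, and distinct inputs give distinct outputs.
\end{lem}
\begin{proof}
For $\xi\in\Xi_j$,
$$J_\xi(X)=J_\xi(X_0)\sum_{\gamma\in\F}\psi(\gamma\langle\xi,v_{j+1}\rangle).$$
If $\langle\xi,v_{j+1}\rangle\ne0$, then the sum vanishes. Otherwise $\xi\in\Xi_{j+1}$ and $J_\xi(X_0)=0$. The input is recovered by cutting $X$ into $s$ parts and undoing the translations.
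\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stack}]
Let $\rho_j$ be the proportion of $(N/s^j)\times k$ arrays that lie in $\mathcal F_j$. The value of $J_\xi$ is determined by how many rows give each value of $\langle\xi,x\rangle$. Hence the characteristics indexed by $\Xi_j$ divide $\mathcal F_{j+1}$ into at most $V_j=(N+1)^{s|\Xi_j|}$ classes. Any $s$-tuple from a single class is a valid input. Lemma~\ref{lem:stack} and convexity give $\rho_j\ge\rho_{j+1}^s/V_j^{s-1}$. Since $\rho_m=1$, Lemma~\ref{lem:chain} yields
$$\log\frac1{\rho_0}\le s^2\log(N+1)\sum_{j=0}^{m-1}s^j|\Xi_j|\le s^2m(sk)^t\log(N+1).$$
Finally, $\rho_0=\rho(N,k)$ and $m=O(\log k)$.
\end{proof}

\section{A method for increasing the index by one}\label{sec:one}

Every array from Section~\ref{sec:stack} has an index divisible by $s^{m-t}$. The next theorem overcomes this arithmetic restriction.

\begin{thm}\label{thm:one}
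There is a positive integer $\lambda_0=O(k^{t-1}(\log k)^{2t+2})$ such that an $\OA(\lambda s^t,k,s,t)$ exists for both $\lambda=\lambda_0$ and $\lambda=\lambda_0+1$.
\end{thm}

The classical approach~\cite{RCS} starts from an integer solution of index one that may have negative entries, and adds enough copies of an OA to cover them. We also do this. The difficulty is that the covering OA must be hardly larger than the array in Lemma~\ref{lem:GV}. We design the signed solution and the covering OA together, using a tree of blocks of columns.

Put $d=t-1$, and let $n$ be the least integer with $s^n\ge2k$. The columns will form a subset $\Omega\subseteq\F^n$. For a \emph{level} $\ell\in\{0,\ldots,n-1\}$, write $a\in\F^n$ as $(u,v)$ with $u\in\F^\ell$ and $v\in\F^{n-\ell}$. The \emph{block} $B_u$ consists of the columns with prefix $u$. The coordinate $a_{\ell+1}$ divides it into $s$ \emph{sub-blocks}. Blocks and sub-blocks may be empty.

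Let $w$ be an integer with $s^w>(sd)^d$, to be fixed in Lemma~\ref{lem:host}. For each level $\ell$, let
$$Y=(\F^\ell)^d\times\F^{d(n-\ell)+w}.$$
This space has dimension $dn+w$. We write its elements as $y=(y_1,\ldots,y_d,y_0)$. We use the following data, suppressing their dependence on $\ell$.
\begin{enumerate}
\item Vectors $h(a)=(h_1(a),\ldots,h_d(a),h_0(a))\in Y$ for $a\in\F^n$. These are also chosen in Lemma~\ref{lem:host}.
\item Vectors $h'(i,v)\in\F^{d(n-\ell)+w}$ for $1\le i\le d$ and $v\in\F^{n-\ell}$, any $t$ or fewer of which are linearly independent. These exist by Lemma~\ref{lem:GV} and the bound on $w$.
\item An OA $\Sigma$ of strength $t$ with $O(n^d)$ rows and column set $\{1,\ldots,d\}\times\{0,\ldots,\ell\}\times\F$. We require every vector supported on $\{1,\ldots,d\}\times\{\ell\}\times\F$ to be a row. Stacking $s^{ds}$ translates of the array in Lemma~\ref{lem:GV} achieves this.
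\end{enumerate}

In Method~\ref{meth:host}, each $y_i$ has two roles. It supplies coefficients of a linear code, and it selects a block on which that code is altered. The shifts from $\Sigma$ keep these roles from interfering.

\begin{algorithm}[ht]
\caption{Constructing an OA with adjustable blocks}\label{meth:host}
\begin{algorithmic}[1]
\State {\bf Input} a level $\ell$, an integer $1\le f\le d$, integers $g_1,\ldots,g_f$ with $0\le g_i<i$, and a map $\kappa:\F^\ell\to\{1,\ldots,f\}$.
\For{each $y\in Y$ and each row $\sigma$ of $\Sigma$}
\For{each column $a=(u,v)\in\Omega$}
\State {\bf Set} $i:=\kappa(u)$; \Comment{The \emph{color} of $a$.}
\State {\bf Set} $\delta:=$ length of the longest common prefix of $u$ and $y_i$; \Comment{The \emph{depth} of $a$.}
\If{$\delta<\ell$}
\State {\bf Set} $x_a:=\sigma(i,\delta,a_{\ell+1})+\langle y,h(a)\rangle$;
\Else
\State {\bf Set} $x_a:=\sigma(i,\delta,a_{\ell+1})+\sum_{j=1}^{g_i}\langle y_j,h_j(a)\rangle+\langle y_0,h'(i,v)\rangle$;
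\EndIf
\EndFor
\State {\bf Append} the row $x$;
\EndFor
\State {\bf Output} the resulting array.
\end{algorithmic}
\end{algorithm}

The next lemma shows that the method is valid for a suitable choice of the data.

\begin{lem}\label{lem:host}
One can choose $w$ with $s^w=O(n^{t+1})$, the vectors $h(a)$ at all levels, and a set $\Omega$ with $|\Omega|\ge k$, so that every output of Method~\ref{meth:host} has strength $t$.
\end{lem}
\begin{proof}
Fix an input and a vector $\xi$ whose support $S$ satisfies $1\le|S|\le t$. We first find a sufficient condition for $J_\xi=0$.

Let $y\in Y$. For each color $i$ that occurs in $S$, let $e_i$ be the largest depth of an element of $S$ with color $i$. Call the first $\min(e_i+1,\ell)$ coordinates of $y_i$ \emph{frozen}. The \emph{cell} of $y$ consists of all elements of $Y$ that agree with $y$ in its frozen coordinates. The depths of the elements of $S$ are constant on this cell, and hence so is the set of frozen positions. The cells therefore partition $Y$. It suffices to show that each cell contributes zero to $J_\xi$.

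Fix a cell. Call $(i,\delta,a_{\ell+1})$ the \emph{region} of a column $a\in S$ with color $i$ and depth $\delta$. On the cell,
\begin{equation}\label{eqn:phase}
\langle\xi,x\rangle=\langle\eta,\sigma\rangle+\langle y,z\rangle.
\end{equation}
Here the entry of $\eta$ at a region is the sum of $\xi_a$ over the $a\in S$ with that region. Also, $z=\sum_{a\in S}\xi_a\widetilde h(a)$, where for $a=(u,v)$ of color $i$ and depth $\delta$,
$$\widetilde h(a)=\begin{cases}
h(a)&\text{if }\delta<\ell,\\
(h_1(a),\ldots,h_{g_i}(a),0,\ldots,0,h'(i,v))&\text{if }\delta=\ell.
\end{cases}$$
The weight of $\eta$ is at most $t$. By~(\ref{eqn:phase}), the cell contributes zero if $\eta\ne0$, since $\Sigma$ has strength $t$. It also contributes zero if $z$ is non-zero in a position that is not frozen.

If some region belongs to exactly one element of $S$, then $\eta\ne0$. If every element of $S$ has depth $\ell$, then an element of color $i$ has prefix $y_i$. In that case the pairs $(i,v)$ are distinct, so $z_0\ne0$, and no position of $y_0$ is frozen. Every cell not yet handled therefore has both of the following properties.
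\begin{enumerate}
\item[(a)] For each color $i$ in $S$, at least two elements of $S$ have color $i$ and depth $e_i$, and all such elements share a prefix of length $e_i$.
\item[(b)] Some element of $S$ has depth less than $\ell$.
\end{enumerate}

We handle these cells by a random choice. A \emph{configuration} consists of a level $\ell$, the integers $f,g_1,\ldots,g_f$, and a list of at most $t$ distinct elements $a\in\F^n$. Each listed element carries a non-zero coefficient $\xi_a$, a color, and a depth, subject to (a) and (b). A configuration determines the frozen positions and the expression for $z$. Call it \emph{bad} if $z$ vanishes in all positions that are not frozen.

Choose all $h(a)$ independently and uniformly. By (b), the sum defining $z$ contains a term $\xi_ah(a)$ that is independent of the other terms. So $z$ is uniform on $Y$. At most $d+\sum_ie_i$ positions are frozen, and a configuration is bad with probability at most
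$$s^{-(dn+w)+d+\sum_ie_i}.$$
Apart from the listed elements themselves, the data of a configuration can be chosen in $O(n^{t+1})$ ways. Given these data, property (a) leaves at most $s^{tn-\sum_ie_i}$ choices for the elements, because different colors involve different elements. Since $t=d+1$, the expected number of bad configurations is $O(n^{t+1}s^{n-w})$.

This is at most $s^n/2$ for a suitable $w$ with $s^w=O(n^{t+1})$. Fix vectors $h(a)$ with at most $s^n/2$ bad configurations. Form $\Omega$ by deleting from $\F^n$ one listed element of each. Then $|\Omega|\ge s^n/2\ge k$, and no bad configuration lies within $\Omega$. Every cell now contributes zero, for every input and every $\xi$. Lemma~\ref{lem:J} completes the proof.
\end{proof}

Fix the choices from Lemma~\ref{lem:host}. We next single out the rows that will be removed from these OAs. For $u_1,\ldots,u_j\in\F^\ell$ with $0\le j\le d$, define $c(u_1,\ldots,u_j)\in\F^\Omega$ by
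$$c(u_1,\ldots,u_j)_a=\sum_{i=1}^j\langle u_i,h_i(a)\rangle.$$
For $j=0$, this is the zero vector.

\begin{defn}\label{def:row}
An \emph{address} is a level $\ell$ together with a tuple $\uu=(u_1,\ldots,u_f)$ of distinct elements of $\F^\ell$, where $1\le f\le d$. A vector $x\in\F^\Omega$ \emph{has} this address if both of the following hold.
\begin{enumerate}
\item Outside $B_{u_1}\cup\cdots\cup B_{u_f}$, the vector $x$ agrees with $c(u_1,\ldots,u_f)$.
\item For each $i$, there is an integer $0\le g_i<i$ such that $x-c(u_1,\ldots,u_{g_i})$ is constant on each sub-block of $B_{u_i}$.
\end{enumerate}
Let $A(x)$ be the number of addresses that $x$ has.
\end{defn}

\begin{lem}\label{lem:cover}
There is an OA of strength $t$ on $\Omega$ with $O(k^{t-1}n^{2t+2})$ rows whose frequency vector $Z$ satisfies $Z(x)\ge A(x)$ for all $x$.
\end{lem}
\begin{proof}
Fix $\ell$ and $f$. For a given address $(u_1,\ldots,u_f)$, a uniformly random map $\kappa$ satisfies $\kappa(u_i)=i$ for all $i$ with probability $f^{-f}$. There are at most $s^{dn}$ such addresses. By a union bound, some family of $O(n)$ maps contains a suitable $\kappa$ for each of them.

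Stack the outputs of Method~\ref{meth:host} over all $\ell,f,g_1,\ldots,g_f$ and all $\kappa$ in these families. There are $O(n^2)$ outputs, each with $O(s^{dn+w}n^d)=O(k^dn^{2t})$ rows.

Suppose that $x$ has the address $(u_1,\ldots,u_f)$ at level $\ell$. Take the $g_i$ from Definition~\ref{def:row} and a suitable $\kappa$. Put $y=(u_1,\ldots,u_f,0,\ldots,0)$. Let $\sigma$ vanish at all depths below $\ell$, and let its entries at depth $\ell$ be the constants in Definition~\ref{def:row}. This is a row of $\Sigma$, and the method produces $x$ from $y$ and $\sigma$. Different addresses use different outputs or different values of $y$. Hence they account for different occurrences of $x$.
\end{proof}

\begin{lem}\label{lem:signed}
There is an integer-valued function $\nu$ on $\F^\Omega$ of mass $s^t$ such that $J_\xi(\nu)=0$ for all $\xi$ of weight between $1$ and $t$, and $\nu(x)\ge-CA(x)$ for all $x$.
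\end{lem}
\begin{proof}
For $0\le\ell\le n$, assign independent uniform symbols to the prefixes of length $\ell$, and give each column the symbol of its prefix. Let $\pi_\ell$ be the distribution of the resulting vector. Then $\pi_n$ is uniform on $\F^\Omega$, and
\begin{equation}\label{eqn:telescope}
\pi_n=\pi_0-\sum_{\ell=0}^{n-1}(\pi_\ell-\pi_{\ell+1}).
\end{equation}
We seek $\nu\equiv s^t\pi_n$.

Fix a level $\ell$. Let $\alpha_u$ and $\beta_u$ be the marginals of $\pi_\ell$ and $\pi_{\ell+1}$ on $B_u$. For $x\in\F^\Omega$, let $[x]_u$ be the unit mass at the restriction of $x$ to $B_u$. Expanding $\pi_\ell=\bigotimes_u(\beta_u+(\alpha_u-\beta_u))$ gives
\begin{equation}\label{eqn:first}
\pi_\ell-\pi_{\ell+1}=\sum_{\emptyset\ne T\subseteq\F^\ell}\ \bigotimes_{u\in T}(\alpha_u-\beta_u)\otimes\bigotimes_{u\notin T}\beta_u.
\end{equation}

An \emph{open term} for a tuple $\uu=(u_1,\ldots,u_f)$ of distinct prefixes is a product
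$$\theta_1\otimes\cdots\otimes\theta_f\otimes\bigotimes_{u\in R}\beta_u,\qquad R=\F^\ell\setminus\{u_1,\ldots,u_f\}.$$
Here $\theta_1=\alpha_{u_1}-\beta_{u_1}$. Each other $\theta_i$ is either $\alpha_{u_i}-\beta_{u_i}$ or $[c(u_1,\ldots,u_g)]_{u_i}-\beta_{u_i}$, for some $g<i$ with $g\le d$. If each set $T$ is listed in a fixed order, then~(\ref{eqn:first}) is a sum of open terms.

Every $\theta_i$ has mass zero. The characteristics of $\theta_1$ also vanish at weight one, since $\alpha_{u_1}$ and $\beta_{u_1}$ both have uniform single-column marginals. A non-zero characteristic of an open term therefore requires weight at least $f+1$. So open terms with $f\ge t$ are $\equiv0$, and we discard them.

For an open term with $f\le d$, put $x=c(\uu)$. Expanding $\bigotimes_{u\in R}(\beta_u+([x]_u-\beta_u))$ gives
$$\bigotimes_{u\in R}\beta_u=\bigotimes_{u\in R}[x]_u-\sum_{\emptyset\ne T\subseteq R}\ \bigotimes_{u\in T}([x]_u-\beta_u)\otimes\bigotimes_{u\in R\setminus T}\beta_u.$$
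Substitute this into the open term. The first summand gives the \emph{closed term}
$$\theta_1\otimes\cdots\otimes\theta_f\otimes\bigotimes_{u\in R}[c(\uu)]_u$$
for $\uu$. Up to sign, each other summand gives an open term for the longer tuple obtained by appending $T$ to $\uu$.

Repeat the substitution. After at most $d$ rounds, no open terms remain. Thus $\pi_\ell-\pi_{\ell+1}$ is $\equiv$ to a sum of closed terms with signs $\pm1$. The history of a term is determined by how its tuple is cut into the successively appended sets. Hence an address of length $f$ receives at most $2^{f-1}$ closed terms.

Expand the $f$ differences in a closed term. This gives $2^f$ probability distributions, each with a sign. Each is supported on vectors that have the address $\uu$. Indeed, a factor $\alpha_{u_i}$ or $\beta_{u_i}$ corresponds to $g_i=0$ in Definition~\ref{def:row}, and a factor $[c(u_1,\ldots,u_g)]_{u_i}$ corresponds to $g_i=g$. Each of these distributions also satisfies the hypothesis of Lemma~\ref{lem:round} with $j\le ds$.

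Now multiply~(\ref{eqn:telescope}) by $s^t$, and apply Lemma~\ref{lem:round} to all these distributions at all levels. The term $s^t\pi_0$ is already a non-negative integer vector. We obtain an integer-valued $\nu\equiv s^t\pi_n$. Each address contributes $O(1)$ in absolute value to $\nu(x)$ if $x$ has that address, and contributes zero otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $C$ in Lemma~\ref{lem:signed} to be an integer. By Lemmas~\ref{lem:J}, \ref{lem:cover}, and~\ref{lem:signed}, both $CZ$ and $CZ+\nu$ are frequency vectors of OAs of strength $t$. Their run sizes differ by $s^t$. Keep any $k$ columns, and note that $n=O(\log k)$.
\end{proof}

\section{Orthogonal arrays of every large index}\label{sec:every}

In this section, $s$ need not be a prime power. Let $t_s$ be the largest divisor of $t$ all of whose prime factors divide $s$.

\begin{thm}\label{thm:exist}
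There is a constant $K_1$ such that an $\OA(\lambda s^t,k,s,t)$ exists for every integer $\lambda\ge k^{t-1}(\log k)^{K_1}$ in each of the following cases.
\begin{enumerate}
\item The number of symbols $s$ is a prime power.
\item The number of symbols $s$ is arbitrary, and $t_s$ divides $\lambda$.
\end{enumerate}
\end{thm}

Stacking only the two arrays of Theorem~\ref{thm:one} would reach every index from about $\lambda_0^2$ on. To do better, we need many different indices of order $k^{t-1}$. Harvey and Sahami~\cite{HS} reduce a Reed--Solomon code over a field of order $q\equiv1\pmod s$ to $s$ symbols and refill the exceptional entries. We use this idea with a multiplicative character, as in Paley's Hadamard matrices. This allows us to divide out by scalars and save a factor of order $q$. Put
$$\Phi(q)=1+q+\cdots+q^{t-1}.$$

\begin{lem}\label{lem:RS}
If $q\ge k$ is a prime power and $q\equiv1\pmod s$, then an $\OA(\Phi(q)s^t,k,s,t)$ exists.
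\end{lem}
\begin{proof}
Let $H$ be the subgroup of index $s$ in $\F_q^*$, and use its cosets as symbols. Label the columns by distinct elements $a\in\F_q$. For a polynomial $p$ of degree less than $t$, form a random row as follows. Its entry at $a$ is $p(a)H$ if $p(a)\ne0$, and is an independent uniform symbol otherwise. Let $\mu_p$ be the distribution of this row.

The values of a uniformly random $p$ at any $t$ points are independent and uniform. A uniform value produces a uniform symbol. Hence $\sum_p\mu_p$ has uniform marginals on every set of $t$ columns. Since $\mu_0$ is uniform, the same holds for $\sum_{p\ne0}\mu_p$.

The group $H$ acts freely on the non-zero polynomials by multiplication, and $\mu_p$ is constant on its orbits. So the sum over one representative of each orbit still has uniform marginals. There are $(q^t-1)/|H|=s\Phi(q)$ orbits. A non-zero $p$ has at most $t-1$ roots, so $s^{t-1}\mu_p$ is integer-valued. Multiplying the sum by $s^{t-1}$ gives the required frequency vector.
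\end{proof}

We use three published results from number theory.
\begin{enumerate}
\item[(N1)] (Siegel--Walfisz~\cite{Dave}.) Fix $B>0$. Uniformly for $M\le(\log X)^B$, the interval $[X,2X]$ contains $(1+o(1))X/(\varphi(M)\log X)$ primes congruent to $1$ modulo $M$.
\item[(N2)] (Hua~\cite[Theorem 4]{Hua}.) Fix an integer polynomial $P$ of degree $d\ge1$, and let $r=2^{d-1}$. The equation $\sum_{i=1}^rP(x_i)=\sum_{i=1}^rP(x_i')$ has $O(X^{2r-d}(\log X)^{B})$ solutions in integers between $1$ and $X$. Here $B$ and the implied constant depend only on $P$.
\item[(N3)] (Erd\H{o}s and Graham~\cite{EG}.) Let $\Lambda$ be a finite set of at least two positive integers with greatest common divisor $1$. Every integer greater than $2(\max\Lambda)^2/|\Lambda|$ is a non-negative integer combination of elements of $\Lambda$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Call $\lambda$ \emph{feasible} if an $\OA(\lambda s^t,k,s,t)$ exists. Sums of feasible indices are feasible. Let $Q$ be the set of primes $q\in[k,2k]$ with $q\equiv1\pmod s$. By (N1), $|Q|\ge c_1k/\log k$.

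Put $d=t-1$ and $r=2^{d-1}$. Let $\Lambda_0$ be the set of all sums $\Phi(q_1)+\cdots+\Phi(q_r)$ with $q_i\in Q$. Its elements are feasible by Lemma~\ref{lem:RS}, and they are $O(k^d)$. The Cauchy--Schwarz inequality and (N2) give
\begin{equation}\label{eqn:dense}
|\Lambda_0|\ge\frac{|Q|^{2r}}{O(k^{2r-d}(\log k)^B)}\ge\frac{k^d}{(\log k)^{K_2}}.
\end{equation}
If $s$ is a prime power, apply (N3) to $\Lambda_0\cup\{\lambda_0,\lambda_0+1\}$, where $\lambda_0$ is from Theorem~\ref{thm:one}. This proves the first case.

For the second case, let $g$ be the greatest common divisor of the $\Phi(q)$ with $q\in Q$. It divides every element of $\Lambda_0$, so~(\ref{eqn:dense}) gives $g=O((\log k)^{K_2})$. By (N1), some $q\in Q$ satisfies $q\equiv1\pmod{sg}$. For this prime, $\Phi(q)\equiv t\pmod g$. Hence $g\mid t$.

Let $\Lambda$ consist of $\Lambda_0$, all $\Phi(q)$ with $q\in Q$, and the following further indices. For each prime $p$ that divides $t$ but not $s$, include $\Phi(q_p)$, where $q_p$ is the least power of $p^{\varphi(s)}$ that is at least $k$. This index is feasible by Lemma~\ref{lem:RS}, is $O(k^d)$, and is congruent to $1$ modulo $p$. The greatest common divisor $g'$ of $\Lambda$ therefore divides $t_s$. Apply (N3) to $\Lambda/g'$ and use~(\ref{eqn:dense}). Every multiple of $g'$ that is at least $k^d(\log k)^{K_1}$ is then feasible, for a suitable $K_1$.
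\end{proof}

\section{The number of solutions of an $\oan$ defining ILP}\label{sec:count}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $s$ be a prime power and $t\ge2$. There are constants $c,K>0$ such that the following hold for all sufficiently large $k$.
\begin{enumerate}
\item For every $N\ge1$,
$$\rho(N,k)\le\exp\left(-c\,k^t\log\left(1+\frac N{k^{t-1}}\right)\right).$$
\item For every multiple $N$ of $s^t$ with $N\ge k^{t-1}(\log k)^K$,
$$\rho(N,k)\ge\exp\left(-k^t(\log k)^K\log N\right).$$
\end{enumerate}
The first statement holds for every $s\ge2$.
\end{thm}

For the first statement, we reveal half of the columns of a random array and show that each remaining column must satisfy many independent equations. This requires two lemmas. The first is a variant of the rank estimate for low-degree polynomials in~\cite{BHL}.

Let $k_1=\lfloor k/2\rfloor$, and call one of the symbols $0$. For a row $x$, let $v(x)$ be the vector indexed by the $(t-1)$-subsets $T$ of $\{1,\ldots,k_1\}$ whose entry at $T$ is $1$ if $x$ is zero on $T$, and is $0$ otherwise.

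\begin{lem}\label{lem:rank}
There is an integer $n_0$ with $c_1k^{t-1}\le n_0\le k^{t-1}$ and the following property. If $V$ is a rational subspace with $\dim V<n_0$ and $x$ is a uniformly random row, then $\Pr[v(x)\in V]\le e^{-c_2k}$.
\end{lem}
\begin{proof}
Let $\gamma>0$ be a small constant, $b=\lceil\gamma k_1\rceil$, and $n_0=\binom b{t-1}$. The vector $v(x)$ depends only on the zero set of $x$ in $\{1,\ldots,k_1\}$. Let $\mathcal Z$ be the family of zero sets for which $v(x)\in V$.

Suppose that $\mathcal Z$ shatters a set $D$ of size $b$. Then each $(t-1)$-subset $T$ of $D$ is the intersection of $D$ with a member of $\mathcal Z$. On the coordinates indexed by subsets of $D$, the corresponding vector is the unit vector at $T$. This gives $\dim V\ge n_0$, a contradiction.

The Sauer--Shelah lemma~\cite{Sau} now gives $|\mathcal Z|\le\sum_{i<b}\binom{k_1}i$. Each zero set has probability at most $(1-1/s)^{k_1}$. The product of these bounds is at most $e^{-c_2k}$ when $\gamma$ is small enough.
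\end{proof}

The second lemma is an inequality of Hal\'asz type. Such inequalities were applied to counting Hadamard matrices in~\cite{FJZ}, and we use the same H\"older argument.

\begin{lem}\label{lem:halasz}
Let $v_1,\ldots,v_N$ be integer vectors that include $L\ge1$ disjoint groups, each consisting of $r$ linearly independent vectors. Let $\zeta_1,\ldots,\zeta_N\in\{0,1\}$ be independent with $\Pr[\zeta_i=1]=1/s$. Then $\sum_i\zeta_iv_i$ takes any given value with probability at most $(L+1)^{-c_3r}$.
\end{lem}
\begin{proof}
Condition on the $\zeta_i$ outside the groups. Apply an integer linear map into $\mathbb{Z}^r$ that is injective on the span of each group; a generic map has this property. We may thus assume that each group $G$ is a basis of $\mathbb{Q}^r$ consisting of integer vectors.

Put $\phi(\tau)=1-1/s+e^{2\pi\mathrm{i}\tau}/s$. By Fourier inversion and H\"older's inequality, the probability is at most
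$$\prod_G\left(\int_{(\mathbb{R}/\mathbb{Z})^r}\prod_{v\in G}|\phi(\langle\theta,v\rangle)|^L\,d\theta\right)^{1/L}=\left(\int_0^1|\phi(\tau)|^L\,d\tau\right)^r.$$
The equality holds because a non-singular integer matrix preserves the uniform measure on the torus. We have $|\phi(\tau)|^2=1-4(s-1)s^{-2}\sin^2(\pi\tau)$. So the last integral is bounded away from $1$ for $L\ge1$ and is $O(L^{-1/2})$. It is therefore at most $(L+1)^{-c_3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first statement, let $x_1,\ldots,x_N$ be independent uniform rows. Put $n=\min(N,n_0)$, and form $L=\lfloor N/n\rfloor$ disjoint groups of $n$ rows. Then $Ln\ge N/2$. Call a row \emph{dependent} if its vector $v(x_i)$ lies in the span of the vectors of the earlier rows in its group. By Lemma~\ref{lem:rank}, a row is dependent with conditional probability at most $e^{-c_2k}$, given all earlier rows. Hence the probability of at least $Ln/4$ dependent rows is at most
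$$2^{Ln}e^{-c_2kLn/4}\le e^{-c_4Nk}.$$

This event is determined by the first $k_1$ columns. Fix these columns so that it does not occur. Then at least $\lceil L/2\rceil$ groups have rank at least $\lceil n/2\rceil$. If the array is an OA, then for each column $a>k_1$, every entry of
$$\sum_{i:\ x_{ia}=0}v(x_i)$$
equals $N/s^t$. These columns are independent, and there are at least $k/2$ of them. Lemma~\ref{lem:halasz} gives
\begin{equation}\label{eqn:upper}
\rho(N,k)\le e^{-c_4Nk}+(\lceil L/2\rceil+1)^{-c_3nk/4}.
\end{equation}

Put $E=k^t\log(1+N/k^{t-1})$, so that $k/2\le E\le Nk$. If $N\le n_0$, then $n=N$, and both terms in~(\ref{eqn:upper}) are at most $e^{-c_5Nk}\le e^{-c_5E}$. If $N>n_0$, then $n\ge c_1k^{t-1}$ and $\lceil L/2\rceil+1\ge\max(2,N/(2k^{t-1}))$. Both terms are again at most $e^{-c_5E}$ after decreasing $c_5$. Since $E\ge k/2$, the first statement follows with $c=c_5/2$.

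For the second statement, let $m$ be as in Section~\ref{sec:stack} and put $N_1=s^tk^{t-1}(\log k)^{K_1}$. If $K$ is large enough, we can write $N=N'+N''$, where $N'$ is a positive multiple of $s^m$ and $N_1\le N''<N_1+s^m$. Since $m\ge t$, we have $s^t\mid N''$. Theorem~\ref{thm:exist} provides an $\OA(N'',k,s,t)$. Append it to each $\OA(N',k,s,t)$. Theorem~\ref{thm:stack} gives
$$\rho(N,k)\ge s^{-N''k}\rho(N',k)\ge\exp\left(-O\big(k^t(\log k)^{K_1}+k^t\log k\log N\big)\right).$$
Increasing $K$ if necessary completes the proof.
\end{proof}

We now apply the theorem to classification. The group of column and symbol permutations has order $k!(s!)^k$. For $s=2$ and even $t$, one may instead use the group of OD-equivalence operations, which has order $2^k(k+1)!$~\cite{GBR}. For either group $G$, the number $I(N,k)$ of equivalence classes of $\oan$ satisfies
\begin{equation}\label{eqn:classes}
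\frac{\rho(N,k)\,s^{Nk}}{N!\,|G|}\le I(N,k)\le\rho(N,k)\,s^{Nk}.
\end{equation}

\begin{cor}\label{cor:threshold}
Let $s$ be a prime power and $\alpha>0$. Let $k\to\infty$ with $N=k^{\alpha+o(1)}$ and $s^t\mid N$.
\begin{enumerate}
\item If $\alpha>t-1$, then $\rho(N,k)=\exp(-k^{t+o(1)})$ and $I(N,k)=s^{(1-o(1))Nk}$. Almost every $N\times k$ array can be made into an $\oan$ by changing $o(Nk)$ entries.
\item If $\alpha<t-1$, then $I(N,k)\le s^{(1-c_6)Nk}$. Almost every $N\times k$ array differs from each $\oan$ in at least $c_7Nk$ entries.
\end{enumerate}
\end{cor}
\begin{proof}
Write $\rho=\rho(N,k)$. In the first case, Theorem~\ref{thm:main} gives $\log(1/\rho)=k^{t+o(1)}=o(Nk)$. Also $\log(N!\,|G|)=o(Nk)$, so~(\ref{eqn:classes}) gives the number of classes. Let $D$ be the Hamming distance from a random array to the nearest OA. The bounded differences inequality~\cite{McD} bounds the probability that $D$ exceeds its mean by $r$, and the probability that it falls short by $r$, each by $e^{-2r^2/(Nk)}$. Since $\Pr[D=0]=\rho$, the mean is at most $\sqrt{Nk\log(1/\rho)/2}=o(Nk)$. So $D=o(Nk)$ with probability tending to $1$.

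In the second case, $N\le k^{t-1}$ for large $k$, and Theorem~\ref{thm:main} gives $\rho\le e^{-cNk/2}$. This bounds $I(N,k)$. For small $c_7$, a Hamming ball of radius $c_7Nk$ contains at most $e^{cNk/4}$ arrays. The balls around all OAs thus cover a vanishing proportion of the arrays.
\end{proof}

Methods that add one column at a time, such as the Hybrid method of~\cite{BR}, list all classes at each intermediate value of $k$. The next corollary bounds their most expensive step from below.

\begin{cor}\label{cor:bottleneck}
Let $s$ be a prime power. For every sufficiently large multiple $N$ of $s^t$,
$$\max_kI(N,k)\ge\exp\left(N^{t/(t-1)}/(\log N)^{K_3}\right).$$
\end{cor}
\begin{proof}
Take $k=\lfloor(N/(\log N)^{K+2})^{1/(t-1)}\rfloor$. The second statement of Theorem~\ref{thm:main} applies and gives $\log(1/\rho(N,k))\le Nk/\log N$. Since $\log(N!\,|G|)=o(Nk)$, inequality~(\ref{eqn:classes}) gives $I(N,k)=s^{(1-o(1))Nk}$.
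\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a prime power number of symbols, we have shown that divisibility is the only obstruction to the feasibility of ILP~(\ref{ilp}) once $N$ exceeds $k^{t-1}$ by a power of $\log k$. At the same exponent, the constraints cease to affect the leading term in the logarithm of the number of arrays, and no smaller exponent has this property. For the two-symbol, strength four family studied in~\cite{GBR}, every multiple of $16$ above $k^3(\log k)^K$ is a feasible run size. A column-by-column classification with $N$ runs must list at least $\exp(N^{4/3-o(1)})$ classes, whether it works up to isomorphism or up to OD-equivalence.

Three questions are not settled here. First, the bounds in Theorem~\ref{thm:main} differ by a power of $\log k$. Comparing $Nk$ with $k^t\log N$ suggests that the transition occurs at order $k^{t-1}\log k$. Second, when $s$ is not a prime power, we have proved existence under the condition $t_s\mid\lambda$, but not the lower bound on the number of arrays. Third, the exponent $t-1$ is optimal for counting, and by Rao's bound it is optimal for existence when $t=2$. We do not claim that it is optimal for existence in general. For example, folding over lowers it to $t-2$ when $s=2$ and $t$ is odd~\cite{HSS}. We propose determining whether an $\OA(N,k,2,4)$ exists for every multiple $N$ of $16$ above $k^{2+o(1)}$.

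\end{document}
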